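# Sharp Complexity Exponents for Lipschitz Set Optimization Problems via Adaptive Scalarization

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many evaluations of the objective mapping are needed to solve a Lipschitz set optimization problem on $[0,1]^n$, $n\ge2$, with compact, order bounded values and the lower or the upper set ordering. Let $d\in\{2,3,\dots,\infty\}$ be the dimension of the objective space modulo the lineality space of the solid ordering cone. Finding one point whose value is within $\varepsilon$ of a minimal value takes $\Theta(\varepsilon^{-n-(n-1)\min\{n,d-1\}})$ evaluations in the worst case. Finding a set of such points that dominates all feasible values up to $\varepsilon$ takes $\varepsilon^{-n-(n-1)\min\{n,d\}}$ evaluations, up to logarithmic factors. The upper bounds are attained by a deterministic procedure built from the Hamel–Löhne scalarization. The lower bounds hold for randomized procedures and for weak minimal values. For the Pareto cone of $\mathbb R^d$ they hold even for values with at most $d$ points. For convex Lipschitz problems, a number of evaluations polynomial in $n$ and $\log(1/\varepsilon)$ suffices to find one such point.

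**Keywords** Set-valued optimization · Set relations · Nonlinear scalarization · Information-based complexity

**Mathematics subject classification 2020:** 49J53 · 90C26 · 90C29 · 90C60

## 1 Introduction

Scalarization is the usual way to pass from a set optimization problem to problems that can be solved numerically. Hamel and Löhne [12] extended the separation functional of Gerstewitz [9] to sets, and Hernández and Rodríguez-Marín [13] characterized minimal and weak minimal solutions by a related mapping. Gutiérrez, Jiménez and Novo [11] proved that these mappings coincide, and they identified the properties on which the characterizations depend. These characterizations test a given candidate, since the parameter of the scalar problem is the value of the candidate itself. Accordingly, [11] closes by asking for numerical procedures based on them, and for their relation with the vectorization approach of Jahn [17].

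Several procedures have been proposed since then. They include derivative-free descent [16], steepest descent for mappings with finite values [2], branch and bound for problems with decision uncertainty [7], finite-dimensional vectorizations [8] and methods for polyhedral problems [18]. We know of no result that determines the cost of globally solving a nonconvex set optimization problem. For a scalar Lipschitz function of $n$ variables, the classical answer is $\Theta(\varepsilon^{-n})$ evaluations [19]. In vector optimization, the closest work is that of Žilinskas [21] on worst-case optimal approximation of the Pareto front. The bounds in [5, 20] concern stationary points.

This paper answers the question for Lipschitz mappings of $n\ge 2$ variables with compact, order bounded values. As in the scalar case, we ask for a point whose value is $\varepsilon$-close to the value of an exact solution. We also consider complete families of such points, an approximate form of the solution concept of Heyde and Löhne [14]. If $d\ge 2$ is the dimension of the objective space modulo the lineality space of the cone, the exponents of $1/\varepsilon$ for the two tasks are

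$$\alpha_1=n+(n-1)\min\{n,d-1\},\qquad \alpha_2=n+(n-1)\min\{n,d\}.$$

The first bound is sharp up to a constant factor, and the second up to logarithmic factors.

Both exponents stop growing at $n^2$, so they remain finite in infinite-dimensional objective spaces. The extra cost over scalar problems is already present for very small values. For two-point subsets of $\mathbb R^2$ with the Pareto cone, one solution costs $\Theta(\varepsilon^{-(2n-1)})$ evaluations, whereas the vector problem formed by the same four scalar functions costs $O(\varepsilon^{-n})$.

Section 2 fixes the problem class and the model of computation. Section 3 constructs a scalarization process whose reference sets are chosen during the computation. Section 4 derives the upper bounds from it and treats convex problems. Section 5 proves the matching lower bounds.

## 2 Preliminaries

Let $Y$ be a Hausdorff locally convex space, let $D\ne Y$ be a closed convex cone, and fix $q\in\operatorname{int}D$. The Gerstewitz functional

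$$s_q(y):=\inf\{t\in\mathbb R: y\in tq-D\}$$

is finite, continuous and sublinear. It satisfies $s_q(y+tq)=s_q(y)+t$, and $s_q(y)\le0$ if and only if $y\in-D$. Hence $|y|_q:=\max\{s_q(y),s_q(-y)\}$ is a seminorm with kernel $D\cap(-D)$. Its unit ball is the order interval $B:=(q-D)\cap(-q+D)$. We put

$$d:=\dim\big(Y/(D\cap(-D))\big).$$

Throughout the paper $2\le d\le\infty$, $n\ge2$, $S:=[0,1]^n$ and $0<\varepsilon\le1/2$. The maximum norm is denoted by $\|\cdot\|$, and $t_+:=\max\{t,0\}$.

For nonempty compact sets $M,A\subset Y$, the lower and upper set orderings are

$$M\precsim^lA\iff A\subset M+D,\qquad M\precsim^uA\iff M\subset A-D.$$

We fix either of them and denote it by $\precsim$. Replacing $D$ by $\operatorname{int}D$ defines $\precsim_{\operatorname{int}D}$. Let

$$\delta(M,A):=\inf\{t\in\mathbb R:M\precsim A+tq\}.$$

For the lower ordering this is the Hamel–Löhne scalarization, denoted by $\Phi^{l}_{q,A}(M)$ in [11]. We have

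$$\delta^l(M,A)=\max_{y\in A}\min_{z\in M}s_q(z-y),\qquad \delta^u(M,A)=\delta^l(-A,-M).\tag{1}$$

The first formula is [11, Theorems 3.8 and 3.10], and the second is immediate from the definitions.

**Lemma 2.1** *Let $M,A,A'\subset Y$ be nonempty and compact, and let $s,t\in\mathbb R$.*

*(a) $\delta(M,A)\le t$ if and only if $M\precsim A+tq$. Moreover, $\delta(M+sq,A+tq)=\delta(M,A)+s-t$.*

*(b) $\delta(A,A)=0$ and $\delta(M,A')\le\delta(M,A)+\delta(A,A')$.*

*(c) If $\delta(M,A)<0$, then $M\precsim_{\operatorname{int}D}A$ holds and $A\precsim_{\operatorname{int}D}M$ fails.*

*(d) $\delta(\{y_1,\dots,y_p\},\{y'_1,\dots,y'_p\})\le\max_\ell|y_\ell-y'_\ell|_q$.*

*Proof* By (1) it suffices to consider the lower ordering. Parts (a) and (c) and the identity $\delta(A,A)=0$ follow from [11, Theorem 3.5], because $M+D$ is closed. The triangle inequality follows from (a) and transitivity, and (d) follows from (1). □

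Thus $\varrho(M,A):=\max\{\delta(M,A),\delta(A,M)\}$ is a pseudometric. It is the Hausdorff distance, with respect to $|\cdot|_q$, between $M+D$ and $A+D$ (between $M-D$ and $A-D$ for the upper ordering).

We study the problem

$$\operatorname{Min}\{F(x):x\in S\}\tag{P}$$

for $F$ in the class $\mathcal L$ of mappings with nonempty compact values contained in $B$ such that

$$\varrho(F(x),F(y))\le\|x-y\|,\qquad\forall\,x,y\in S.$$

We abbreviate $\Delta(x,y):=\delta(F(x),F(y))$. This is the loss incurred when $y$ is replaced by $x$.

A point $x^*\in S$ is a *minimal solution* if $F(x)\precsim F(x^*)$ implies $F(x^*)\precsim F(x)$ for all $x\in S$. *Weak minimal solutions* are defined in the same way with $\precsim_{\operatorname{int}D}$. Every minimal solution is weak minimal.

**Definition 2.2** (a) A point $x\in S$ is an *$\varepsilon$-accurate solution* of (P) if $\varrho(F(x),F(x^*))\le\varepsilon$ for some minimal solution $x^*$.

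(b) A finite set $\mathcal X$ of $\varepsilon$-accurate solutions is a *complete $\varepsilon$-solution* if for every $y\in S$ there is $x\in\mathcal X$ with $F(x)\precsim F(y)+\varepsilon q$.

The *weak* versions of both notions allow $x^*$ to be a weak minimal solution.

**Lemma 2.3** *Let $F\in\mathcal L$. A point $x\in S$ is $\varepsilon$-accurate whenever*

$$y\in S,\ \Delta(y,x)\le0\quad\Longrightarrow\quad\Delta(x,y)\le\varepsilon.\tag{2}$$

*Proof* The sections $\{y\in S:\Delta(y,z)\le0\}$ are nonempty and compact, so every chain has a lower bound. Zorn's lemma gives a minimal solution $x^*$ with $\Delta(x^*,x)\le0$. Now apply (2) to $y=x^*$. □

A *procedure* chooses points of $S$ one after another, receives the set $F(x)$ at each of them, and finally produces an output. Its cost is the largest number of evaluations that it makes on a mapping of $\mathcal L$. Operations on sets already received are not counted. A randomized procedure must be correct with probability at least $2/3$ for each $F\in\mathcal L$.

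**Remark 2.4** A different notion of approximate solution asks only that no $y$ satisfy $F(y)\precsim_{\operatorname{int}D}F(x)-\varepsilon q$ (see [8], and [4] for related concepts). Such a point is found with $O(\varepsilon^{-n})$ evaluations by minimizing $\delta(F(\cdot),\{0\})$ on a grid. Its value may be far from every weak minimal value. Our lower bounds concern Definition 2.2 and do not apply to this notion.

## 3 Adaptive Scalarization Processes

In this section we fix $F\in\mathcal L$ and a tolerance $\tau\in(0,1]$. We put

$$\eta:=\min\{\tau,\varepsilon\},\qquad\sigma:=\max\{\eta(\varepsilon/9)^n,\ \tau(\varepsilon/9)^d\}\le\eta,\tag{3}$$

where $(\varepsilon/9)^\infty=0$.

**Definition 3.1** A function $\psi:S\to\mathbb R$ is *$L$-monotone* if $\psi(x)-\psi(y)\le L\,\Delta(x,y)_+$ for all $x,y\in S$.

An $L$-monotone function is $L$-Lipschitz. By the triangle inequality, $\delta(F(\cdot),A)$ and $-\delta(A,F(\cdot))$ are $1$-monotone for every nonempty compact set $A$. Composition with a nondecreasing $1$-Lipschitz function preserves $L$-monotonicity.

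We first build a scalarization that detects every violation of (2).

**Lemma 3.2** *There is a $1$-monotone function $\psi$ with $\sup\psi-\inf\psi\le\tau$ such that*

$$\Delta(y,x)\le0,\ \ \Delta(x,y)>\varepsilon\quad\Longrightarrow\quad\psi(y)\le\psi(x)-\sigma.\tag{4}$$

*After at most $(3/\varepsilon)^n$ preliminary evaluations, $\psi(x)$ is determined by $F(x)$.*

*Proof* We give one function for each term of the maximum in (3). Both are averages of $1$-monotone functions. If $x,y$ satisfy the hypothesis of (4), no summand is larger at $y$ than at $x$, so it suffices to find one summand that decreases enough.

Choose $U\subset S$ with $|U|\le(3/\varepsilon)^n$ such that every point of $S$ is within $\varepsilon/4$ of $U$. Define

$$\psi(x):=\frac{\eta}{\varepsilon|U|}\sum_{u\in U}\min\{\Delta(x,u)_+,\varepsilon\}\in[0,\eta].$$

If $\|u-y\|\le\varepsilon/4$, then $\Delta(y,u)\le\varepsilon/4$ and $\Delta(x,u)\ge\Delta(x,y)-\Delta(u,y)>3\varepsilon/4$. Hence $\psi(x)-\psi(y)\ge\eta/(2|U|)\ge\eta(\varepsilon/9)^n$.

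Now let $d<\infty$, and consider the lower ordering. The seminorm $|\cdot|_q$ induces a norm on the quotient of $Y$ by $\mathbb Rq+(D\cap(-D))$, which has dimension $d-1$. The usual volume estimate gives a set $Z\subset B$ with $|Z|\le(9/\varepsilon)^{d-1}$ such that every point of $B$ is within $\varepsilon/4$ of $Z+\mathbb Rq$. Define

$$\psi(x):=\frac{\tau}{4|Z|}\sum_{z\in Z}\delta(F(x),\{z\})\in[-\tau/2,\tau/2].$$

The function $z\mapsto\delta(F(x),\{z\})-\delta(F(y),\{z\})$ is $2$-Lipschitz and invariant under translations along $q$. By (1) it exceeds $\varepsilon$ at some point of $F(y)$, so it exceeds $\varepsilon/2$ at some point of $Z$. Hence $\psi(x)-\psi(y)\ge\tau\varepsilon/(8|Z|)\ge\tau(\varepsilon/9)^d$.

For the upper ordering, construct this last function for $-F$ and change its sign. The required properties follow from the second formula in (1). □

Minimizing $\psi$ on a uniform grid would cost about $\sigma^{-n}$ evaluations. To do better, we add a term that favors points which few other points come close to dominating. Let

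$$b(x,z):=\frac\eta\varepsilon\,\chi\big(\Delta(x,z)-\Delta(z,x)\big),$$

where $\chi$ is the projection of $\mathbb R$ onto $[-\varepsilon/4,\varepsilon/4]$. Then $b(x,z)=-b(z,x)$ and $|b|\le\eta/4$. The function $b(\cdot,z)$ is $2$-monotone, so $b$ is $2$-Lipschitz in each variable. Also,

$$\Delta(z,x)\le\varepsilon/4,\ \ \Delta(x,z)\ge\varepsilon/2\quad\Longrightarrow\quad b(x,z)=\eta/4.\tag{5}$$

A *cell of radius $h$* is a closed dyadic subcube of $S$ with side $2h$. We identify each cell with its center. Let $\Gamma$ be the set of all cells whose radius is the power of $1/2$ lying in $(\eta/8,\eta/4]$, so that $|\Gamma|\le(4/\eta)^n$. For $\bar x\in\Gamma$, put

$$\Gamma(\bar x):=\{p\in\Gamma:\Delta(p,\bar x)\le2\tau\}.$$

Let $R(\bar x)$ be the union of these cells, and let $V(\bar x)>0$ be its volume.

Let $h$ be the power of $1/2$ lying in $(\sigma/96,\sigma/48]$. Let $K$ be the largest integer with $12\cdot2^{3K/2}h\le\eta/4$. Since $\sigma\le\eta$, we have $K\ge0$. For $0\le k\le K$ define

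$$h_k:=2^{K-k}h,\qquad\lambda_k:=2^{-(K-k)/2},\qquad\beta_k:=12h_k/\lambda_k.$$

These numbers satisfy

$$\sum_{k<K}\lambda_k<3,\qquad h_k\le\frac{\beta_k}{12},\qquad\beta_{k+1}\le\frac{\beta_k}2,\qquad\frac\eta{12}<\beta_0\le\frac\eta4.\tag{6}$$

**Procedure 3.3** Suppose that $\psi$ is available and that $F$ has been evaluated on $\Gamma$. Given $\bar x\in\Gamma$, partition $R(\bar x)$ into the family $\mathcal A_0$ of its cells of radius $h_0$, and put $x_{-1}:=\bar x$. For $k=0,\dots,K$, perform the following steps.

1. Evaluate $F$ on $\mathcal A_k$. Let $\mu_k$ be the probability measure that gives the center of each cell of the current partition of $R(\bar x)$ a mass proportional to the volume of that cell.

2. Choose $x_k\in\mathcal A_k\cup\{x_{k-1}\}$ minimizing
$$\Psi_k(x):=\psi(x)+\int b(x,z)\,d\mu_k(z)+\Delta(x,\bar x)_++\sum_{i=0}^{k-1}\lambda_i\,\Delta(x,x_i)_+.$$

3. If $k<K$, put
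$$\mathcal E_k:=\{y\in\mathcal A_k:\Delta(y,x_k)\le\beta_k,\ \Delta(x_k,y)\ge\varepsilon/2\}.$$
Refine the partition by splitting each cell of $\mathcal E_k$ into $2^n$ cells of radius $h_{k+1}$. The new cells form $\mathcal A_{k+1}$, which may be empty.

The output is $x_K$.

**Theorem 3.4** *The output of Procedure 3.3 has the following properties.*

*(a) $\Delta(x_K,\bar x)\le7\tau/4$.*

*(b) The point $x_K$ satisfies (2), and so it is an $\varepsilon$-accurate solution of (P).*

*(c) The procedure makes at most $C_nV(\bar x)\,\eta^{-1}\sigma^{1-n}$ evaluations, where $C_n$ depends only on $n$.*

*Proof* By (6), each $\Psi_k$ is $7$-monotone. The integral contributes $2$ to this constant, and the other terms together contribute at most $5$.

(a) Let $k<K$. Passing from $\mu_k$ to $\mu_{k+1}$ moves mass by a distance of at most $h_{k+1}$. Therefore

$$\big|\Psi_{k+1}(x)-\Psi_k(x)-\lambda_k\Delta(x,x_k)_+\big|\le2h_{k+1},\qquad\forall\,x\in S.$$

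If $x_{k+1}\ne x_k$, then $x_{k+1}$ is within $h_{k+1}$ of a center in $\mathcal A_k$. The choice of $x_k$ then gives $\Psi_k(x_{k+1})\ge\Psi_k(x_k)-7h_{k+1}$. Since $\Psi_{k+1}(x_{k+1})\le\Psi_{k+1}(x_k)$, we obtain

$$\lambda_k\Delta(x_{k+1},x_k)_+\le11h_{k+1},\quad\text{that is,}\quad\Delta(x_{k+1},x_k)_+\le\tfrac{11}{24}\beta_k.$$

This also holds if $x_{k+1}=x_k$. Summing these inequalities and using (6), we get

$$\Delta(x_K,x_k)+h_k\le\beta_k,\qquad0\le k\le K.\tag{7}$$

Finally, $\Psi_0(x_0)\le\Psi_0(\bar x)$ gives $\Delta(x_0,\bar x)\le\tau+\eta/2$. Adding $\Delta(x_K,x_0)\le\eta/4$ proves (a).

(b) Suppose that some $y\in S$ satisfies $\Delta(y,x_K)\le0$ and $\Delta(x_K,y)>\varepsilon$. If the cell $p\in\Gamma$ contains $y$, then part (a) gives $\Delta(p,\bar x)\le\eta/4+7\tau/4\le2\tau$. Hence $y$ lies in a cell of $\mathcal A_0$.

Assume that $y$ lies in a cell $y_k\in\mathcal A_k$ with $k<K$. By (7),

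$$\Delta(y_k,x_k)\le h_k+\Delta(y,x_K)+\Delta(x_K,x_k)\le\beta_k,$$

$$\varepsilon<\Delta(x_K,y)\le\Delta(x_K,x_k)+\Delta(x_k,y_k)+h_k\le\Delta(x_k,y_k)+\varepsilon/4.$$

So $y_k\in\mathcal E_k$, and $y$ lies in a cell of $\mathcal A_{k+1}$. By induction, $y$ lies in a cell $y_K\in\mathcal A_K$.

No term of $\Psi_K$ is larger at $y$ than at $x_K$. Together with (4), this yields

$$\Psi_K(y_K)\le\Psi_K(y)+7h\le\Psi_K(x_K)-\sigma+7h<\Psi_K(x_K),$$

which contradicts the choice of $x_K$.

(c) We claim that

$$\mu_k(\mathcal E_k)\le28\beta_k/\eta,\qquad 0\le k<K.\tag{8}$$

Let $y\in\mathcal E_k$, so that $\Delta(y,x_k)\le\beta_k$. When $x_k$ is replaced by $y$, the terms of $\Psi_k$ other than the integral increase by at most $5\beta_k$. The integral over the complement of $\mathcal E_k$ increases by at most $2\beta_k$. For $z\in\mathcal E_k$, (5) gives $b(x_k,z)=\eta/4$. Consequently,

$$0\le\Psi_k(y)-\Psi_k(x_k)\le7\beta_k+\int_{\mathcal E_k}b(y,z)\,d\mu_k(z)-\frac\eta4\,\mu_k(\mathcal E_k).$$

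Integrate this inequality over $y\in\mathcal E_k$ with respect to $\mu_k$. The double integral vanishes because $b$ is skew-symmetric, and (8) follows.

Write $V=V(\bar x)$. A cell of $\mathcal A_{k+1}$ has volume $h_k^n$, so

$$|\mathcal A_{k+1}|\le28V\eta^{-1}\beta_kh_k^{-n}=336\,V\eta^{-1}h^{1-n}\,2^{-(K-k)(n-3/2)}.$$

Since $\beta_0>\eta/12$, the right-hand side for $k=0$ also bounds $|\mathcal A_0|=V(2h_0)^{-n}$. The geometric series converges because $n\ge2$, and $h>\sigma/96$. This proves (c). □

**Remark 3.5** The integral in $\Psi_k$ is a Borda count whose pairwise margins are Hamel–Löhne values. Estimate (8) was suggested by the theorem of Chvátal and Szemerédi [3] that a digraph without short cycles has a vertex of small outdegree. The accumulated penalties $\lambda_i\Delta(\cdot,x_i)_+$ follow the pattern of the Borwein–Preiss variational principle [1].

## 4 Upper Complexity Bounds Through Scalarization

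One run of Procedure 3.3 gives one solution. A complete solution requires many runs, whose starting points must be chosen so that the regions $R(\bar x)$ overlap little. The next lemma achieves this by the familiar device of merging by rank.

**Lemma 4.1** *From the values of $F$ on $\Gamma$ one can determine a set $\Gamma_0\subset\Gamma$ such that:*

*(a) for each $p\in\Gamma$ there is $\bar x\in\Gamma_0$ with $\Delta(\bar x,p)\le2\tau\log_2|\Gamma|$;*

*(b) $\sum_{\bar x\in\Gamma_0}V(\bar x)\le1+\log_2|\Gamma|$.*

*Proof* Place a token of rank $0$ at each point of $\Gamma$. Whenever two tokens of the same rank $k$ lie at points $p,p'$ with $\Gamma(p)\cap\Gamma(p')\ne\emptyset$, replace them by one token of rank $k+1$ at a point of this intersection. The process stops because the number of tokens decreases. Let $\Gamma_0$ be the set of final positions.

A token of rank $k$ stems from $2^k$ initial tokens, so $k\le\log_2|\Gamma|$. By the triangle inequality, its position $\bar x$ satisfies $\Delta(\bar x,p)\le2k\tau$ for the position $p$ of each of those initial tokens. This proves (a).

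Final tokens of the same rank have disjoint sets $\Gamma(\bar x)$. Hence each rank contributes at most $1$ to the sum in (b). □

**Theorem 4.2** *There are deterministic procedures that find, for every $F\in\mathcal L$:*

*(a) an $\varepsilon$-accurate solution, with at most $C\varepsilon^{-\alpha_1}$ evaluations;*

*(b) a complete $\varepsilon$-solution, with at most $C\varepsilon^{-\alpha_2}\log^{n+1}(1/\varepsilon)$ evaluations.*

*The constant $C$ depends only on $n$.*

*Proof* (a) Take $\tau=1$. Then $\eta=\varepsilon$ and $\sigma\ge(\varepsilon/9)^{1+\min\{n,d-1\}}$. The preliminary evaluations cost $O(\varepsilon^{-n})$. By Theorem 3.4, one run from any $\bar x\in\Gamma$ gives an $\varepsilon$-accurate solution at cost $O(\varepsilon^{-1}\sigma^{1-n})=O(\varepsilon^{-\alpha_1})$.

(b) Take $\tau=\varepsilon/(C'\log(1/\varepsilon))$, where $C'=C'(n)$ is so large that $\tau\le\varepsilon$ and

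$$\big(3+2n\log_2(4/\tau)\big)\tau\le\varepsilon$$

for all $\varepsilon\le 1/2$. Then $\eta=\tau$ and $\sigma=\tau(\varepsilon/9)^{\min\{n,d\}}$. Run Procedure 3.3 from every $\bar x\in\Gamma_0$, and let $\mathcal X$ be the set of outputs. All of them are $\varepsilon$-accurate.

Given $y\in S$, choose a cell $p\in\Gamma$ containing $y$, and choose $\bar x$ as in Lemma 4.1(a). The corresponding output $x$ satisfies

$$\Delta(x,y)\le\Delta(x,\bar x)+\Delta(\bar x,p)+\Delta(p,y)\le\tfrac74\tau+2\tau\log_2|\Gamma|+\tfrac14\tau\le\varepsilon.$$

So $\mathcal X$ is a complete $\varepsilon$-solution. By Theorem 3.4(c) and Lemma 4.1(b), the total cost is

$$O\big(\tau^{-n}+\log(1/\varepsilon)\,\tau^{-n}\varepsilon^{-(n-1)\min\{n,d\}}\big),$$

which is the stated bound. □

For convex problems, a variant of Huard's method of centers [15] is much cheaper. We call (P) *convex* if $F$ has convex values and

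$$F(tx+(1-t)y)\precsim tF(x)+(1-t)F(y),\qquad\forall\,x,y\in S,\ t\in[0,1].$$

In this case $\Delta(\cdot,z)$ is convex for every $z$, as one sees by taking convex combinations of the inclusions in Lemma 2.1(a).

We use the following form of ellipsoidal rounding [10, Sects. 4.3–4.6]. Let a convex body $E\subset S$ be given by a membership oracle and a ball of radius $\rho$ contained in it. With a number of oracle calls polynomial in $n$ and $\log(1/\rho)$, one can find $c\in E$ such that

$$c-\frac{z-c}{(n+1)\sqrt n}\in E,\qquad\forall\,z\in E.\tag{9}$$

**Theorem 4.3** *Let $F\in\mathcal L$, suppose that (P) is convex, and let $x_0\in S$. An $\varepsilon$-accurate solution $x$ with $F(x)\precsim F(x_0)+\varepsilon q$ can be found with a number of evaluations bounded by a polynomial in $n$ and $\log(1/\varepsilon)$. The polynomial does not depend on $Y$, $D$ or $q$.*

*Proof* Given $x_k$, put $\rho_k:=2^{-k}\varepsilon$ and $E_k:=\{x\in S:\Delta(x,x_k)\le\rho_k\}$. This set is convex and compact, and it contains a known cube of side $\rho_k$. Membership in it is decided by one evaluation. Find $c_k\in E_k$ satisfying (9), and put $x_{k+1}:=(x_k+c_k)/2$. By convexity $\Delta(x_{k+1},x_k)\le\rho_k/2$, so $E_{k+1}\subset E_k$.

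Stop after $K$ steps, and let $z\in S$ satisfy $\Delta(z,x_K)\le0$. Then $z\in E_k$ for all $k\le K$. Put $\theta:=1/(1+(n+1)\sqrt n)$. By (9), $c_k=\theta z+(1-\theta)z_k$ for some $z_k\in E_k$. Hence

$$\Delta(c_k,z)\le(1-\theta)\Delta(z_k,z)\le(1-\theta)\big(\rho_k+\Delta(x_k,z)\big).$$

Using convexity once more, we obtain

$$\Delta(x_{k+1},z)+\rho_{k+1}\le(1-\theta/2)\big(\Delta(x_k,z)+\rho_k\big).$$

Therefore $\Delta(x_K,z)\le2(1-\theta/2)^K\le\varepsilon$ for some $K=O(n^{3/2}\log(1/\varepsilon))$ that does not depend on $z$. Thus $x_K$ satisfies (2) and belongs to $E_0$. Each of the $K$ steps has polynomial cost. □

## 5 Lower Complexity Bounds

The lower bounds rest on long decreasing chains of sets that depend in a Lipschitz way on a few digits. We denote the lexicographic order by $<_{\rm lex}$.

**Lemma 5.1** *Let $e$ be an integer with $2\le e\le d$. There is a constant $\kappa=\kappa(Y,D,q,e)$ with the following property. For every integer $T\ge2$ and every $a>0$ there are sets*

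$$C(i)=\{y_1(i),\dots,y_p(i)\}\subset Y,\qquad i\in\{0,\dots,T-1\}^e,$$

*such that:*

*(a) $|y_\ell(i)|_q\le\kappa aT$ and $|y_\ell(i)-y_\ell(i')|_q\le2a\|i-i'\|$ for all $\ell,i,i'$;*

*(b) if $i<_{\rm lex}i'$, then $\delta(C(i'),C(i))=0$ and $\delta(C(i),C(i'))\ge a$;*

*(c) if $i_1=i'_1$, then $\delta(C(i),C(i'))\le a$.*

*If $Y=\mathbb R^d$ and $D=\mathbb R^d_+$, one can take $p=e$.*

*Proof* It suffices to treat the lower ordering. Indeed, by (1), the sets $-C(T-1-i_1,\dots,T-1-i_e)$ then serve for the upper ordering.

Suppose first that $D=\mathbb R^d_+$. After rescaling the coordinates, we may assume that $q=(1,\dots,1)$. We use the standard generators of a lexicographic segment,

$$v^\ell(i):=(i_1,\dots,i_{\ell-1},\,i_\ell-1,\,T-1,\dots,T-1)\in\mathbb Z^e,\qquad1\le\ell\le e.$$

Put $y_\ell(i):=-av^\ell(i)$, completed with zeros to a vector of $\mathbb R^d$. Part (a) is clear.

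For every $j\in\mathbb Z^e$ whose coordinates are at most $T-1$,

$$j<_{\rm lex}i\iff j\le v^\ell(i)\ \text{ componentwise for some }\ell.\tag{10}$$

Let $i<_{\rm lex}i'$. Each $v^\ell(i)$ lexicographically precedes $i'$, so (10) gives $\delta(C(i'),C(i))\le0$. Equality holds because $v^1(i)$ has second coordinate $T-1$, which no $v^\ell(i')$ exceeds.

By (10) again, $i\le v'$ for some generator $v'$ associated with $i'$, whereas $i\not\le v^\ell(i)$ for every $\ell$. So $v'$ exceeds each $v^\ell(i)$ by at least $1$ in some coordinate. By (1), this proves (b). If $i_1=i'_1$, then $v^\ell(i')\le v^1(i)+(1,\dots,1)$ for all $\ell$, which proves (c).

Now let $D$ be arbitrary. Choose an $e$-dimensional subspace $Y_0$ that contains $q$ and meets $D\cap(-D)$ only at $0$. The closed cone $D\cap Y_0$ is pointed, so $Y_0$ has a hyperplane $W$ with $W\cap D=\{0\}$. Then $s_q>0$ on $W\setminus\{0\}$. Hence there are a linear isomorphism $\Lambda:\mathbb R^{e-1}\to W$ and a constant $\kappa_0$ such that

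$$\|t\|\le s_q(\Lambda t)\le\kappa_0\|t\|,\qquad\forall\,t\in\mathbb R^{e-1}.$$

For $j\in\{0,\dots,T-1\}^{e-1}$, let $u_j(i):=i_1+1$ if $j<_{\rm lex}(i_2,\dots,i_e)$, and $u_j(i):=i_1$ otherwise. Let $C(i)$ consist of the points

$$y_j(i):=a\Lambda j-a\,u_j(i)\,q\qquad\text{and}\qquad y_*:=-aT\Lambda(1,\dots,1).$$

We have $0\le u_j\le T$ and $|u_j(i)-u_j(i')|\le|i_1-i'_1|+1$. This gives (a) and (c).

Let $i<_{\rm lex}i'$. Then $u_j(i)\le u_j(i')$ for all $j$, so $\delta(C(i'),C(i))\le0$. Equality holds because $s_q(y-y_*)\ge0$ for all $y\in C(i')$.

Finally, take $j=(i_2,\dots,i_e)$. Then $u_j(i)=i_1$, and $u_j(i')\ge i_1+1\ge u_{j'}(i)$ for every $j'$. Therefore

$$s_q\big(y_{j'}(i)-y_j(i')\big)\ge a\|j'-j\|+a\big(u_j(i')-u_{j'}(i)\big)\ge a$$

for every $j'$. Also $s_q(y_*-y_j(i'))\ge aT$. By (1), this proves (b). □

We now tilt these chains slightly and hide small wells along them. Hiding a well is the classical method for scalar lower bounds [19]. Here the wells are much shallower than $\varepsilon$, yet they decide which of several well separated values are minimal.

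**Theorem 5.2** *There are constants $c,\varepsilon_0>0$, depending only on $n,Y,D,q$, such that the following holds for $\varepsilon\le\varepsilon_0$.*

*(a) Every randomized procedure that finds a weak $\varepsilon$-accurate solution on $\mathcal L$ has cost at least $c\,\varepsilon^{-\alpha_1}$.*

*(b) Every randomized procedure that finds a weak complete $\varepsilon$-solution on $\mathcal L$ has cost at least $c\,\varepsilon^{-\alpha_2}$.*

*If $Y=\mathbb R^d$ and $D=\mathbb R^d_+$, both bounds hold already for mappings $F(x)=\{f_1(x),\dots,f_p(x)\}$ with $p\le\min\{d,n+1\}$ and $1$-Lipschitz functions $f_\ell$, even if an evaluation returns the ordered list of these vectors.*

*Proof* We prove both parts together. Put $a:=8\varepsilon$ and $T:=2\lfloor c_0/\varepsilon\rfloor$, where $c_0>0$ is a small constant to be fixed below. Note that $aT\le16c_0$.

*Step 1: the tilted chain.* For (a), let $m:=\min\{n,d-1\}$. Apply Lemma 5.1 with $e=m+1$, and keep only the indices whose first digit is $0$. For (b), let $m:=e:=\min\{n,d\}$ and keep all indices.

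In both cases we have $H:=T^m$ sets, indexed by $i\in\{0,\dots,T-1\}^m$. We list them in lexicographic order as $C_0,\dots,C_{H-1}$ and write $\nu(i)$ for the position of $i$. The number $H$ is even, and $H>16$ if $\varepsilon_0$ is small. Put

$$r:=a/H<\varepsilon/2,\qquad A_\nu:=C_\nu+\nu rq.$$

Lemma 5.1(b) gives

$$\delta(A_{\nu'},A_\nu)=(\nu'-\nu)r\quad\text{and}\quad\varrho(A_\nu,A_{\nu'})\ge4\varepsilon\qquad(\nu<\nu').\tag{11}$$

The second estimate holds because the sum $\delta(A_\nu,A_{\nu'})+\delta(A_{\nu'},A_\nu)$ is unaffected by the tilt, and so it is at least $a$.

In case (a), Lemma 5.1(c) closes the chain into a cycle:

$$\delta(A_0,A_{H-1})\le a-(H-1)r=r.\tag{12}$$

*Step 2: a mapping with plateaus.* Define the pairwise disjoint boxes

$$P_{\nu(i)}:=\prod_{k=1}^m\Big[\frac{i_k}T,\frac{i_k+1/2}T\Big]\times[0,1]^{n-m},$$

and let $P$ be their union. Let $\vartheta:[0,1]\to[0,T-1]$ be a $2T$-Lipschitz function equal to $j$ on $[j/T,(j+1/2)/T]$, for $j=0,\dots,T-1$.

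Extend $i\mapsto y_\ell(i)+\nu(i)rq$ to a function $\tilde g_\ell$ on $[0,T-1]^m$ by multilinear interpolation. The values at adjacent nodes differ by at most $3a$. Hence $x\mapsto\tilde g_\ell(\vartheta(x_1),\dots,\vartheta(x_m))$ is Lipschitz with constant $L:=6maT$. Put

$$g_\ell(x):=\tilde g_\ell(\vartheta(x_1),\dots,\vartheta(x_m))+L\operatorname{dist}(x,P)\,q,\qquad G(x):=\{g_1(x),\dots,g_p(x)\}.$$

Then $G=A_\nu$ on $P_\nu$. Comparing $x$ with a nearest point of $P$ and using Lemma 2.1(a) and (d), we see that

$$\text{for every }x\in S\text{ there is }\nu\text{ with }\delta(A_\nu,G(x))\le0.\tag{13}$$

*Step 3: random wells.* If $c_0$ is small, then $16Tr\le1$. Each $P_\nu$ then contains

$$Q:=\Big\lfloor\frac1{16Tr}\Big\rfloor^m\Big\lfloor\frac1{8r}\Big\rfloor^{n-m}\ge32^{-n}a^{-n}H^{n-1}$$

disjoint open balls of radius $4r$. Fix such a family in each box.

Choose $s\in\{0,1\}$ uniformly at random. In case (a), let $\Sigma$ be the set of indices $\nu$ of parity $s$. In case (b), let $\Sigma$ consist of these indices together with $H-1$. For each $\nu\in\Sigma$, let $z_\nu$ be the center of one of the $Q$ balls in $P_\nu$, chosen uniformly at random. Define

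$$w(x):=\max_{\nu\in\Sigma}\big(2r-\tfrac12\|x-z_\nu\|\big)_+,\qquad F(x):=G(x)-w(x)q.$$

The functions $g_\ell$ and $f_\ell:=g_\ell-wq$ are $(2L+\frac12)$-Lipschitz, and their seminorms are at most $\kappa aT+a+L+2r$. We fix $c_0$, and then $\varepsilon_0$, so small that both quantities are at most $1$. Then $F,G\in\mathcal L$.

We claim that every weak minimal solution for $F$ is one of the points $z_\nu$, $\nu\in\Sigma$. By Lemma 2.1(c), it suffices to find for every other point $x$ an index $\nu'\in\Sigma$ with $\Delta(z_{\nu'},x)<0$.

If $w(x)>0$, then $x$ lies in the ball around some $z_{\nu'}$, and $\Delta(z_{\nu'},x)=w(x)-2r<0$.

If $w(x)=0$, take $\nu$ as in (13). The set $\Sigma$ contains $\nu$ or its successor, where in case (a) the successor of $H-1$ is $0$. Call this index $\nu'$. By (11) and (12),

$$\Delta(z_{\nu'},x)\le-2r+\delta(A_{\nu'},A_\nu)+\delta(A_\nu,G(x))\le-r.$$

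This proves the claim.

*Step 4: a correct output reveals $s$.* Say that $x$ has *label* $\nu$ if $\varrho(G(x),A_\nu)<2\varepsilon$. By (11), a point has at most one label. Labels do not depend on the random choices. Since $0\le w\le2r<\varepsilon$, Step 3 shows that every weak $\varepsilon$-accurate solution for $F$ has a label in $\Sigma$.

In case (a), the label of a correct output therefore has parity $s$.

In case (b), a correct output contains a point $x$ with $\Delta(x,y)\le\varepsilon$ for some $y\in P_0$. Then $\delta(G(x),A_0)\le\varepsilon+2r<2\varepsilon$. The label $\nu$ of $x$ satisfies

$$\nu r=\delta(A_\nu,A_0)<4\varepsilon=Hr/2.$$

So the output contains a point with label less than $H/2$, and all of its labels that are less than $H/2$ have parity $s$.

In both cases, a fixed output can be correct for at most one value of $s$.

*Step 5: counting.* Consider a deterministic procedure that makes at most $N$ evaluations, and run it on $G$. Each evaluated point lies in at most one of the fixed balls, and that ball is selected with probability at most $1/Q$. Hence, with probability at least $1-N/Q$, the procedure receives the same answers on $F$ as on $G$ and produces the same output. By Step 4, it is correct for $F$ with probability at most $1/2+N/Q$.

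Averaging over the internal random choices gives the same estimate for a randomized procedure. Success probability $2/3$ thus requires

$$N\ge Q/6\ge c\,\varepsilon^{-n-(n-1)m}.$$

This proves (a) and (b). For the Pareto cone we have $p=e\le\min\{d,n+1\}$, which gives the last assertion. □

Theorems 4.2 and 5.2 together give the main result.

**Corollary 5.3** *Let $n\ge2$ and $2\le d\le\infty$, and consider the class $\mathcal L$ with either set ordering. As $\varepsilon\to0$, the least cost of finding an $\varepsilon$-accurate solution is*

$$\Theta\big(\varepsilon^{-n-(n-1)\min\{n,d-1\}}\big).$$

*The least cost of finding a complete $\varepsilon$-solution is $\varepsilon^{-n-(n-1)\min\{n,d\}}$, up to a factor $O(\log^{n+1}(1/\varepsilon))$. Both statements hold for deterministic and for randomized procedures, and also for the weak versions of the two notions.*

**Remark 5.4** (a) Let $D=\mathbb R^2_+$ and $F(x)=\{f_1(x),f_2(x)\}$, with bounded Lipschitz functions $f_1,f_2$. With the upper ordering, this is the set-based model of a robust biobjective problem with two scenarios (compare [6]). The two exponents are $2n-1$ and $3n-2$. In contrast, minimizing the sum of the four components of $(f_1,f_2)$ on a grid of $O(\varepsilon^{-n})$ points gives a vector within $\varepsilon$ of a Pareto minimal value in $\mathbb R^4$.

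(b) The chains also limit what a scalarization fixed in advance can do, for instance a weighted sum of a fixed vectorization. Let $\varphi$ satisfy $\varphi(M)-\varphi(A)\le\delta(M,A)_+$. Suppose that, for all $F\in\mathcal L$, every point minimizing $\varphi\circ F$ up to an error $\sigma'$ is $\varepsilon$-accurate. Then $\sigma'=O(\varepsilon^e)$ for every integer $e$ with $2\le e\le d$.

To see this, take $a=8\varepsilon$ and $T=2\lfloor c_0/\varepsilon\rfloor$ with $c_0$ small. Consider the $T^{e-1}$ sets with first digit $0$ in the second construction of Lemma 5.1. By part (c) of that lemma, two consecutive sets satisfy

$$\varphi(C_\nu)-\varphi(C_{\nu+1})\le a/(T^{e-1}-1).$$

These two sets differ by the displacement of one point by $-aq$. Performing this displacement linearly in $x_1$ gives a mapping in $\mathcal L$ whose minimal values are all equivalent to $C_{\nu+1}$. Since $\varrho(C_\nu,C_{\nu+1})>\varepsilon$, we get $\sigma'<a/(T^{e-1}-1)$.

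For finite $d$, a uniform grid of mesh $\sigma'$ thus has at least of order $\varepsilon^{-nd}$ points, and $nd>\alpha_1$. For $d=\infty$, no tolerance polynomial in $\varepsilon$ is sufficient. Procedure 3.3 avoids this obstruction by using values of $F$ as reference sets, as the characterizations in [11] do.

## 6 Conclusions

The Hamel–Löhne scalarization yields a numerical procedure for bounded Lipschitz set optimization problems in $n\ge2$ variables. Its number of evaluations is optimal up to a constant for one solution, and up to logarithmic factors for a complete solution. The cost exceeds that of scalar optimization by a power of $1/\varepsilon$, already for two-point values in the plane, but the exponent never exceeds $n^2$. Under convexity, one solution can be found with polynomially many evaluations in any objective space of the kind considered here.

Our bounds count evaluations of $F$ and not the work needed to compare two sets. We do not know whether the logarithmic factor in Theorem 4.2(b) can be removed. It also remains open to determine the exponents for mappings with finitely many smooth selections, which is the class used in [2].
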